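# A Short Proof for Bayesian Network Structure Learning with Bounded Vertex Cover Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Korhonen and Parviainen proved that an optimal Bayesian network on $n$ nodes with vertex cover number at most $k$ can be found in time $4^k n^{2k+O(1)}$. Their proof splits the network into two parts and applies a dynamic programming algorithm to each. We give a proof that needs neither the split nor dynamic programming: for every sequence of $2k$ nodes, one greedy pass builds a valid network, and the best of these networks is optimal. The running time is $2^k n^{2k+O(1)}$, and the only outside fact used is that a directed acyclic graph has a topological order.

## 1 Introduction

A *Bayesian network* describes a joint probability distribution by a directed acyclic graph on the variables, together with the distribution of each variable given its parents. Choosing a graph that fits the data is called *learning*, and computing probabilities from the model is called *inference*. Without restrictions on the graph, each task is NP-hard [2, 3].

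Bounding the tree-width makes inference tractable, but leaves learning NP-hard already for tree-width 2 [7]. Korhonen and Parviainen [8] showed that bounding the *vertex cover number* makes both tasks tractable. Their main result [8, Theorem 5] is that a highest-scoring network with vertex cover number at most $k$ can be found in time $4^k n^{2k+O(1)}$.

### 1.1 Structure Learning without Dynamic Programming

**Earlier proofs.** The proof in [8] characterises the vertex covers of a network, decomposes the network into a *core* of at most $2k$ nodes and a *periphery*, and shows that separately chosen cores and peripheries can be recombined. It then optimises the core by the exact learning algorithm of Silander and Myllymäki [10], and the periphery by the algorithm of Ott and Miyano [9].

Grüttemeier and Komusiewicz [5] adapt this approach to vertex covers of the skeleton, using a three-part decomposition and a dynamic program; they also extend the result to bounded dissociation number. Harviainen and Koivisto [6] give a faster algorithm for the original problem. It runs in time $3^k n^{k+O(1)}$, by ordering the cover and assigning outside parents to its nodes with a dynamic program over subsets.¹

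**Results: a greedy algorithm.** We prove the theorem of [8] for all $n$, all $k$ and arbitrary local scores, with $2^k$ in place of $4^k$ (Theorem 3). The idea is to list the cover in topological order and to write, just before each of its nodes, that node's parent outside the cover. A position in this list then determines at most $k$ candidate parents. Every choice of parents among the candidates gives a valid network, so each node can simply take its best choice.

Two ingredients are borrowed. Lemma 1 is a rewording of [8, Lemma 2], and we prove it again. The principle that parent sets can be chosen independently once the nodes are ordered goes back to Buntine [1] and Cooper and Herskovits [4], and underlies the search method of Teyssier and Koller [11]. Our contribution is the interleaved list, which makes these two ingredients sufficient.

## 2 Preliminaries

**Directed graphs.** Fix a set $N$ of $n$ nodes, and identify a directed graph on $N$ with its arc set $A$. The set of parents of $v$ is denoted by $A_v$, and $A_v \cup \{v\}$ is the *family* of $v$. A node $u$ is an *ancestor* of $v$ if a directed path of positive length leads from $u$ to $v$. Every directed acyclic graph (DAG) has a *topological order*, in which each node comes after its ancestors.

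**Moralised graphs and vertex cover number.** The *moralised graph* $M_A$ of a DAG $A$ is the undirected graph on $N$ in which two distinct nodes are adjacent when one is a parent of the other or they have a common child. A *vertex cover* is a set of nodes that meets every edge. The *vertex cover number* $\tau(A)$ is the least size of a vertex cover of $M_A$.

**Lemma 1.** *A set $C \subseteq N$ is a vertex cover of $M_A$ if and only if every family of $A$ has at most one node outside $C$.*

*Proof.* The set $C$ is a vertex cover exactly when no two nodes outside it are adjacent, and two distinct nodes are adjacent exactly when some family contains both. $\square$

**Structure learning.** An instance of *bounded vertex cover number Bayesian network structure learning* consists of $N$, an integer $k \ge 0$, and a *local score* $f_v(S)$ for each $v \in N$ and each $S \subseteq N \setminus \{v\}$ with $|S| \le k$. As in [8], a score can be read in constant time. The goal is a DAG $A$ with $\tau(A) \le k$ that maximises
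$$f(A) = \sum_{v \in N} f_v(A_v).$$
By Lemma 1, the families of such a DAG have at most $k+1$ nodes, so its score is defined. Forbidden parent sets, if any, are given the score $-\infty$. Since $\tau(A) \le n$ always holds, we may assume $k \le n$.

## 3 Polynomial-time Algorithm

We consider sequences $(p_1, c_1, \dots, p_k, c_k) \in N^{2k}$, with repetitions allowed. For such a sequence, write $C_i = \{c_1, \dots, c_i\}$, so that $C_0 = \emptyset$.

**Lemma 2.** *For every DAG $A$ with $\tau(A) \le k$, there is a sequence in $N^{2k}$ such that*

(a) *$A_{p_i} \subseteq C_{i-1}$ for $i = 1, \dots, k$,*

(b) *$A_{c_i} \subseteq C_{i-1} \cup \{p_i\}$ for $i = 1, \dots, k$, and*

(c) *$A_v \subseteq C_k$ for all $v \notin C_k$.*

*Proof.* Enlarge a minimum vertex cover of $M_A$ to a set $C$ of exactly $k$ nodes, and number these $c_1, \dots, c_k$ along a topological order of $A$. Then every ancestor of $c_i$ in $C$ belongs to $C_{i-1}$.

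By Lemma 1, a node outside $C$ has all its parents in $C$, which is (c). By the same lemma, $c_i$ has at most one parent outside $C$. Let $p_i$ be this parent if it exists, and let $p_i = c_i$ otherwise; this gives (b). In either case, all parents of $p_i$ lie in $C$ and are ancestors of $c_i$, which gives (a). $\square$

The algorithm lets each node choose its parents from the corresponding right-hand side in Lemma 2. To *offer* a set $U$ to a node $v$ means the following: if $v$ has not yet been assigned a parent set, assign it a set $B_v \subseteq U$ that maximises $f_v(B_v)$, found by trying all subsets; otherwise, do nothing.

For each sequence in $N^{2k}$, start with all nodes unassigned and build a graph $B$ as follows.

**Step 1.** For $i = 1, \dots, k$, offer $C_{i-1}$ to $p_i$, and then offer $C_{i-1} \cup \{p_i\}$ to $c_i$.

**Step 2.** Offer $C_k$ to every node outside $C_k$.

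The output is the highest-scoring graph built.

**Every graph built is valid.** Each node receives an offer, and so is assigned a parent set. When $v$ chooses from $U$, we have $|U| \le k$, and all nodes of $U$ have been assigned before $v$. In particular, $v \notin U$ and the required scores are defined. Every arc of $B$ points from a node assigned earlier to one assigned later, so $B$ is acyclic. The family of $v$ lies in $C_k \cup \{p_i\}$ if $v$ is assigned in round $i$ of Step 1, and in $C_k \cup \{v\}$ if it is assigned in Step 2. Hence $\tau(B) \le |C_k| \le k$ by Lemma 1.

**Some graph built is optimal.** Let $A$ be an optimal solution, and consider the sequence given for $A$ by Lemma 2. By (a)–(c), every set offered to a node $v$ contains $A_v$. Therefore $f_v(B_v) \ge f_v(A_v)$ for all $v$, and $f(B) \ge f(A)$.

There are $n^{2k}$ sequences, and for each of them, each of the $n$ nodes tries at most $2^k$ sets. This completes the proof of the following theorem.

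**Theorem 3.** *A highest-scoring DAG with vertex cover number at most $k$ can be found in time $2^k n^{2k+O(1)}$, and hence in time $4^k n^{2k+O(1)}$.* $\square$

## 4 Discussion

In [8], acyclicity of the core is handled by solving a general structure learning instance on $2k$ nodes, and two lemmas are needed to separate this instance from the rest of the network and to put it back. Here acyclicity follows from the order of the offers, and all nodes choose their parents by the same rule. Those two lemmas and both cited algorithms are therefore unnecessary, and no recurrence takes their place. The algorithm also keeps no tables: apart from the input, it stores one sequence, one candidate parent set and two graphs, with their scores.

The gain is in the proof rather than in speed. The algorithm of [8] enumerates unordered sets, so a finer count improves its stated bound by a factor of $(k!)^2$. Our enumeration of ordered sequences gives up this saving, and the algorithm of [6] has a smaller exponent than either.

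## Footnotes

¹ The running time and method of [6] are described from memory and have not been checked against its full text. No proof in this paper depends on them.
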